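# Type-$p$ Wasserstein Distributionally Robust Optimization versus Norm Regularization: A Sharp Factor $p$ and a Slow Rate for Fixed Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li and Mao showed that, under affine decision rules, the standard identities between higher-order Wasserstein distributionally robust optimization (DRO) and norm regularization hold for only a few convex losses. We determine how much of the equivalence survives for other criteria. Suppose that the order $p$ is finite, the decision set is convex, and the measure of risk is convex in the outcome, concave in the distribution and bounded above on bounded sets. Then a DRO solution has nominal risk no larger than that of any decision whose norm is at most $1/p$ times its own. The factor $p$ is the best possible, even with a free choice of radius. It is sharp for the hinge loss of every order $s<p$, over polytopes in any normed space of dimension at least three, although the factor is one when $s=p$. No finite factor works for these losses when $p=\infty$. The failure of exact equivalence also has a statistical cost. Consider the support vector machine with bounded Euclidean data, a bounded optimal classifier and unrestricted dimension. For $2<p<\infty$, the best worst-case excess risk attainable with a radius fixed before seeing the $N$ observations is $N^{-p/(3p-2)}$, up to logarithmic factors. Choosing the radius to calibrate the norm of the solution restores the rate $N^{-1/2}$.

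**Key-words:** distributionally robust optimization, Wasserstein metrics, regularization, excess risk, lower bounds

## 1 Introduction

Many classification, regression and portfolio models select an affine decision rule by solving

$$\inf_{\beta\in\mathcal D}J_\varepsilon(\beta),\qquad J_\varepsilon(\beta):=\sup_{F\in\mathcal B_p(F_0,\varepsilon)}\rho^F(\beta^\top \mathbf Z). \tag{1}$$

Here $\rho$ is a measure of risk and $\mathcal B_p(F_0,\varepsilon)$ is the type-$p$ Wasserstein ball of radius $\varepsilon$ around a reference distribution $F_0$. In classification, $\mathbf Z=Y\cdot\mathbf X$ is the feature vector multiplied by its label. The classical alternative to (1) penalizes the nominal risk $J_0$ by a norm:

$$\inf_{\beta\in\mathcal D}\{J_0(\beta)+\lambda\|\beta\|_*\}. \tag{2}$$

Wu et al. (2022) proved generalization bounds for (1) and reduced it exactly to regularization for many measures of risk. Their Theorems 5 and 7 show that, among expected convex losses, these reductions are confined to short lists. For example, the hinge loss of order $s$ has an exact reduction when $p=s$, but the ordinary hinge loss with a type-2 ball is excluded. These theorems rule out identities between objective functions. They leave open whether the decisions produced by (1) are still as good as regularized decisions. We answer this question both out of sample and in sample.

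Out of sample, the difference can be polynomial in the sample size $N$. Consider the support vector machine with data in the Euclidean unit ball and an optimal classifier of bounded norm. Regularization with $\lambda$ of order $N^{-1/2}$ has excess risk $O(N^{-1/2})$ in every dimension. For $2<p<\infty$, we construct two distributions, in a dimension growing with $N$, such that every fixed radius incurs excess risk of order at least

$$N^{-p/(3p-2)}$$

on one of them (Theorem 1). A suitable fixed radius attains this rate up to logarithms (Theorem 2). The exponent decreases from $1/2$ to $1/3$ as $p$ grows.

In sample, the difference is a constant factor. Suppose that $p<\infty$, that $\mathcal D$ is convex, and that $\rho$ satisfies the convexity, boundedness and mixture-concavity assumptions of Section 2.2. We show that each solution $\widehat\beta$ of (1) admits $\lambda\geqslant0$ such that

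$$J_0(\widehat\beta)+\frac{\lambda}{p}\|\widehat\beta\|_*\ \leqslant\ J_\varepsilon(\widehat\beta)\ \leqslant\ \inf_{\beta\in\mathcal D}\{J_0(\beta)+\lambda\|\beta\|_*\} \tag{3}$$

(Theorem 3). If $\mathcal D$ is also closed and $p>1$, then for every nonzero decision some DRO solution has no larger nominal risk and at most $p$ times the norm. This leads to a data-dependent radius that recovers the rate $N^{-1/2}$ in the problem above (Corollary 1).

The factor $p$ cannot be lowered by any choice of radius (Theorem 4). It is sharp for the hinge loss of order $s$, over a suitable polytope, as soon as $p>s$. The exact equivalence at $p=s$ is therefore unstable: an arbitrarily small increase in the order of the ball moves the optimal factor from $1$ to $p$.

### Related work

*From the perspective of generalization bounds.* Gao (2023) obtains radii of order $N^{-1/2}$ for $p\in[1,2]$ under transportation inequalities. The revised version of Wu et al. (2022), which builds on Montiel Olea et al. (2022), replaces the radii of the first version by radii of order about $N^{-1/(2p)}$ for arbitrary measures of risk. It obtains about $N^{-1/2}$ under an additional assumption that the hinge loss does not satisfy. Square-root rates for all admissible orders are known for quantile regression (Zhang et al. (2026)) and for the in-sample error of least squares (Stefansson et al. (2026)). These results are upper bounds. Theorem 1 is a lower bound on the excess risk of the decision itself, so it applies whether or not the radius gives a valid confidence bound.

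*From the perspective of regularization.* Exact reductions are given by Wozabal (2014), Blanchet et al. (2019), Shafieezadeh-Abadeh et al. (2019), Wu et al. (2022), Chu et al. (2024) and Zhang et al. (2026). For other losses, Bartl et al. (2021) and Gao et al. (2024) expand the worst-case value for small radii, and Chu (2026) bounds it at every radius. Comparisons between solutions are available for least squares in certain ranges of the radius (Ribeiro et al. (2023), Stefansson et al. (2026)). We know of no earlier comparison of solutions with a sharp constant that covers general measures of risk and all radii. One ingredient of (3) is familiar: mixing distributions makes a worst-case expectation concave in the transport budget $\varepsilon^p$ (see Zhang et al. (2022) and Chu (2026)).

Section 2 sets up the model. Section 3 treats fixed radii, Section 4 treats the factor $p$, and Section 5 concludes. The longer proofs are in the appendices. Numbered results of Wu et al. (2022) refer to the version of December 12, 2022.

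## 2 The Distributionally Robust Model

### 2.1 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Let $p\in[1,\infty]$ and $1/p+1/q=1$. The distance $W_p(F,F')$ is the infimum of the $L^p$ norm of $\|\mathbf Z-\mathbf Z'\|$ over couplings of $\mathbf Z\sim F$ and $\mathbf Z'\sim F'$. We write $\mathcal B_p(F_0,\varepsilon)=\{F:W_p(F,F_0)\leqslant\varepsilon\}$. The reference distribution has a finite $p$th moment, or bounded support if $p=\infty$. The set of solutions of (1) is denoted by $\mathcal S(\varepsilon)$.

Let $\mathbf Z_0\sim F_0$ be defined on a probability space that carries a uniform random variable independent of $\mathbf Z_0$. All measures of risk are distribution-invariant. Put

$$\Psi(U,r):=\sup_{\|V\|_{L^p}\leqslant r}\rho(U+V).$$

For $U=\beta^\top\mathbf Z_0$, this is the supremum of $\rho$ over the one-dimensional Wasserstein ball of radius $r$ around the distribution $F_U$ of $U$. The projection theorem of Wu et al. (2022, Theorem 2 and Lemma 2) states that

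$$J_\varepsilon(\beta)=\Psi(\beta^\top\mathbf Z_0,\varepsilon\|\beta\|_*). \tag{4}$$

### 2.2 Measures of risk

**Assumption 1.** *The functional $\rho:L^p\to\mathbb R$ is convex and is bounded above on bounded subsets of $L^p$.*

**Assumption 2.** *The value of $\rho$ is concave under mixtures of distributions.*

Both assumptions hold in the following cases, where $1\leqslant s\leqslant p$.

- *Expected losses.* $\rho(U)=\mathbb E[\ell(U)]$, with $\ell$ convex and of growth order at most $s$. This includes the logistic loss, the hinge and $c$-insensitive losses of order $s$, and lower partial moments.
- *Measures built from conditional value-at-risk.* These include $\mathrm{CVaR}_\alpha(-U)$, $\mathrm{CVaR}_\alpha(|U|)$ and $\mathrm{CVaR}_\alpha(U)-\mathbb E[U]$.
- *Higher moment risk measures.* $\rho(U)=\inf_t\{t+c(\mathbb E[(U-t)_+^s])^{1/s}\}$ with $c\geqslant1$.

Assumption 2 holds because each of these is an infimum of concave functions of the distribution. The list covers every entry of Table 1 in Wu et al. (2022) with $s\leqslant p$, except the exponential loss.

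## 3 Generalization Bounds

In this section the norm is Euclidean, $\mathcal D=\mathbb R^n$ and $\rho(U)=\mathbb E[(1-U)_+]$. The reference distribution is the empirical distribution $\widehat F_N$ of independent draws $z_1,\dots,z_N$ from $F^*$. Define the out-of-sample risk and the excess risk by

$$L(\beta)=\mathbb E^{F^*}[(1-\beta^\top\mathbf Z)_+],\qquad \mathcal E(\beta)=L(\beta)-\inf L.$$

Let $\mathcal F_n$ be the class of distributions on the unit ball of $\mathbb R^n$ for which $L$ has a minimizer of norm at most $2$.

### 3.1 A lower bound for fixed radii

**Theorem 1.** *Fix $p\in(2,\infty)$. Let $\delta=N^{-p/(3p-2)}/60$ and $n=\lceil N\delta\rceil+1$. There are $F_1,F_2\in\mathcal F_n$ such that each of the following holds with probability tending to one as $N\to\infty$.*

*(i) If $F^*=F_1$, then $\mathcal E(\widehat\beta)\geqslant\delta/2$ for all $\varepsilon\geqslant\delta$ and all $\widehat\beta\in\mathcal S(\varepsilon)$.*

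*(ii) If $F^*=F_2$, then $\mathcal E(\widehat\beta)\geqslant\delta/60$ for all $\varepsilon\in[0,\delta]$ and all $\widehat\beta\in\mathcal S(\varepsilon)$.*

Any radius depending only on $N$, $n$, $p$ and a confidence level falls under (i) or (ii). The proof uses the dual of the robust problem. For $a\in[0,1]^N$, write

$$\bar a=\frac1N\sum_{i=1}^Na_i,\qquad w(a)=\frac1N\sum_{i=1}^Na_iz_i,\qquad \Phi(\beta,a)=\bar a-\beta^\top w(a)+\varepsilon\|\beta\|\,\bar a^{1/q}.$$

**Lemma 1.** *Let $p\in(1,\infty)$, $\varepsilon\geqslant0$ and $\|z_i\|\leqslant1$ for all $i$. Then $J_\varepsilon(\beta)=\max_{a\in[0,1]^N}\Phi(\beta,a)$, and $\mathcal S(\varepsilon)$ is nonempty. Let $a\in[0,1]^N$ maximize $\bar a$ subject to*

$$\|w(a)\|\leqslant\varepsilon\,\bar a^{1/q}. \tag{5}$$

*For every $\widehat\beta\in\mathcal S(\varepsilon)$, we have $J_\varepsilon(\widehat\beta)=\bar a$, and $a$ maximizes $\Phi(\widehat\beta,\cdot)$. In particular, $a_i=1$ whenever $\widehat\beta^\top z_i<1$.*

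A related formula for the worst-case hinge function appears in Bartl et al. (2020). The lemma shows that the effective penalty coefficient is $\varepsilon\bar a^{1/q}$. When few observations are hard to classify, $\bar a$ is small, and the penalty can be too weak to prevent fitting their labels.

**Proof of Theorem 1.** Let $m=\lceil N\delta\rceil$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^n$. Since $p>2$, both $N\delta^2$ and $m$ tend to infinity.

(i) Let $F_1$ put mass $(1\pm\delta/2)/2$ on $\pm e_0$. Then $L$ is minimized at $e_0$, with value $1-\delta/2$. By Chebyshev's inequality, the sample mean $\bar z$ satisfies $\|\bar z\|<\delta$ with probability at least $1-4/(N\delta^2)$. On this event, taking $a=(1,\dots,1)$ in $\Phi$ gives

$$J_\varepsilon(\beta)\geqslant1-\beta^\top\bar z+\varepsilon\|\beta\|>1=J_\varepsilon(0)$$

for all $\varepsilon\geqslant\delta$ and $\beta\ne0$. Thus $\mathcal S(\varepsilon)=\{0\}$, and $\mathcal E(0)=\delta/2$.

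(ii) Put $x_j=(e_0+e_j)/\sqrt2$ for $j=1,\dots,m$. Let $F_2$ put mass $2/(3N)$ on each $x_j$, mass $1/(3N)$ on each $-x_j$, and the remaining mass on $e_0$. Rare orthogonal features are a standard device in lower bounds for margin classifiers; see Grønlund et al. (2020). We have

$$L(\beta)=\Big(1-\frac mN\Big)(1-\beta^\top e_0)_++\frac1N\sum_{j=1}^m\varphi(\beta^\top x_j),\qquad \varphi(u)=\tfrac23(1-u)_++\tfrac13(1+u)_+.$$

The function $\varphi$ has minimum $2/3$ at $u=1$, and $\varphi\geqslant1$ on $(-\infty,0]$. Hence $\sqrt2e_0$ minimizes $L$, and

$$\mathcal E(\beta)\geqslant\frac{\#\{j:\beta^\top x_j\leqslant0\}}{3N}. \tag{6}$$

Let $I$ be the set of indices $j$ for which $-x_j$ occurs exactly once in the sample and $x_j$ does not occur. For $j\ne j'$,

$$\mathbb P(j\in I)=\tfrac13\big(1-\tfrac1N\big)^{N-1}\to\tfrac1{3e},\qquad \mathbb P(j,j'\in I)=\tfrac19\big(1-\tfrac1N\big)\big(1-\tfrac2N\big)^{N-2}\to\tfrac1{9e^2}.$$

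Therefore $|I|/m\to1/(3e)>1/10$ in probability. The number of observations different from $e_0$ is binomial with mean $m$. With probability tending to one, this number is at most $2m$ and $|I|\geqslant m/10$. We work on this event, with $N$ large enough that $m\leqslant2N\delta$.

Let $\varepsilon\leqslant\delta$ and $\widehat\beta\in\mathcal S(\varepsilon)$, and take $a$ from Lemma 1. By (5), the $e_0$-coordinate of $w(a)$ is at most $\delta$. The observations equal to $e_0$ thus contribute at most $\delta+2m/N$ to $\bar a$. The others contribute at most $2m/N$, so $\bar a\leqslant9\delta$.

Suppose that $k$ indices $j\in I$ satisfy $\widehat\beta^\top x_j>0$. For each of them, the observation $-x_j$ has weight $a_i=1$, so the $e_j$-coordinate of $w(a)$ equals $-1/(\sqrt2N)$. Using (5) and $1+2/q=(3p-2)/p>2$, we obtain

$$k\leqslant2N^2\|w(a)\|^2\leqslant162\,(N\delta)\,N\delta^{1+2/q}\leqslant\frac{162}{3600}\,m<\frac m{20}.$$

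At least $m/20$ indices therefore satisfy $\widehat\beta^\top x_j\leqslant0$. By (6), $\mathcal E(\widehat\beta)\geqslant m/(60N)\geqslant\delta/60$. □

### 3.2 A matching upper bound

For $N\geqslant3$ and $\eta\in(0,1)$, put $\Lambda=(\log N)^2\log(N/\eta)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p\in(1,\infty)$, $F^*\in\mathcal F_n$ and $\Lambda\leqslant N$, and set*

$$\varepsilon=\Big(\frac{Cpq\Lambda}{N}\Big)^{\nu},\qquad \nu=\min\Big\{\frac12,\frac p{3p-2}\Big\}.$$

*With probability at least $1-2\eta$, every $\widehat\beta\in\mathcal S(\varepsilon)$ satisfies $\mathcal E(\widehat\beta)\leqslant4\varepsilon$.*

Thus the exponent in Theorem 1 is exact, and the slowdown begins at $p=2$. The proof combines Lemma 1 with the following margin bound, whose empirical term has coefficient one.

**Lemma 2.** *There is an absolute constant $C_0\geqslant2$ such that, for any $F^*$ on a Euclidean unit ball, with probability at least $1-\eta$,*

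$$\mathbb E^{F^*}[(\theta^\top\mathbf Z)_+]\leqslant\mathbb E^{\widehat F_N}[(\theta^\top\mathbf Z+\gamma)_+]+\frac{C_0\Lambda}{\gamma N}\qquad\text{for all }\|\theta\|\leqslant1,\ \gamma>0.$$

## 4 A Regularization Perspective

We now return to an arbitrary norm, reference distribution and measure of risk.

### 4.1 Equivalence up to the factor $p$

**Theorem 3.** *Let $p\in[1,\infty)$, let $\mathcal D$ be convex, and suppose that Assumptions 1 and 2 hold. For every $\varepsilon\geqslant0$ and $\widehat\beta\in\mathcal S(\varepsilon)$, there is $\lambda\geqslant0$ for which (3) holds. In particular,*

$$J_0(\widehat\beta)\leqslant J_0(\beta)\qquad\text{for all }\beta\in\mathcal D\text{ with }\|\beta\|_*\leqslant\|\widehat\beta\|_*/p. \tag{7}$$

**Proof.** Let $U=\widehat\beta^\top\mathbf Z_0$, $r\geqslant0$ and $t>1$. If $W_p(G,F_U)\leqslant tr$, then the mixture $t^{-p}G+(1-t^{-p})F_U$ is within distance $r$ of $F_U$. Assumption 2 therefore gives

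$$\Psi(U,tr)-\rho(U)\leqslant t^p\big(\Psi(U,r)-\rho(U)\big). \tag{8}$$

By Assumption 1, the function

$$g(\beta,r):=\Psi(\beta^\top\mathbf Z_0,|r|)=\sup_{\|V\|_{L^p}\leqslant1}\rho(\beta^\top\mathbf Z_0+rV)$$

is finite and convex on $\mathbb R^{n+1}$. Put $\widehat r=\varepsilon\|\widehat\beta\|_*$. By (4), the point $(\widehat\beta,\widehat r)$ minimizes $g$ over the convex set $\{(\beta,r):\beta\in\mathcal D,\ r\geqslant\varepsilon\|\beta\|_*\}$. Hence $g$ has a subgradient $(v,\tau)$ at this point such that

$$v^\top(\beta-\widehat\beta)+\tau(r-\widehat r)\geqslant0$$

throughout that set (Rockafellar (1970), Theorem 27.4). Letting $r\to\infty$ shows that $\tau\geqslant0$. Set $\lambda=\tau\varepsilon$. For $\beta\in\mathcal D$, apply the subgradient inequality at $(\beta,0)$ and then the last display with $r=\varepsilon\|\beta\|_*$:

$$J_0(\beta)\geqslant J_\varepsilon(\widehat\beta)+v^\top(\beta-\widehat\beta)-\tau\widehat r\geqslant J_\varepsilon(\widehat\beta)-\lambda\|\beta\|_*.$$

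This is the second inequality in (3).

For the first, let $\Delta=J_\varepsilon(\widehat\beta)-J_0(\widehat\beta)$. The subgradient inequality at $(\widehat\beta,t\widehat r)$ and (8) give

$$\Delta+\tau\widehat r\,(t-1)\leqslant t^p\Delta.$$

Subtracting $\Delta$, dividing by $t-1$ and letting $t\downarrow1$ yields $\lambda\|\widehat\beta\|_*=\tau\widehat r\leqslant p\Delta$. This proves (3), and (7) follows. □

For $p=1$, every DRO solution thus solves (2) for some $\lambda$, with the same optimal value. For $p>1$, the theorem compares nominal risks and norms. It does not assert that the two models have nearby solutions.

**Remark 1.** If (8) holds with an exponent $\kappa$ in place of $p$, the same proof gives the factor $\kappa$, including when $p=\infty$. For $\rho(U)=\mathbb E[|U|^s]$ and $p\geqslant s$, one can take $\kappa=s$. Indeed, an optimal perturbation points away from zero, and convexity gives

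$$(u+tv)^s-u^s\leqslant(tu+tv)^s-(tu)^s\qquad(u,v\geqslant0,\ t\geqslant1).$$

Robust least squares therefore satisfies (3) with factor $2$ for all $p\in[2,\infty]$.

To compete with all decisions of norm at most $B$, we select a solution by its norm.

**Definition 1.** Let $B>0$. A solution $\widehat\beta\in\mathcal S(\varepsilon)$ is *$B$-calibrated* if either $\|\widehat\beta\|_*=pB$, or $\varepsilon=0$ and $\|\widehat\beta\|_*\leqslant pB$.

**Proposition 1.** *Under the assumptions of Theorem 3, suppose that $\mathcal D$ is closed and contains a point of norm less than $pB$. Then a $B$-calibrated solution exists for some $\varepsilon\geqslant0$. Every such solution satisfies*

$$\|\widehat\beta\|_*\leqslant pB\qquad\text{and}\qquad J_0(\widehat\beta)\leqslant\inf\{J_0(\beta):\beta\in\mathcal D,\ \|\beta\|_*\leqslant B\}.$$

### 4.2 The factor cannot be improved

**Example 1.** (Classification) Take the hinge loss, $\mathcal D=\mathbb R$ and the single observation $z_1=1$. Let $1<p<\infty$ and $0<\varepsilon<1$. Lemma 1 gives $a=\varepsilon^p$, and stationarity of $\Phi(\widehat\beta,\cdot)$ at this point reads $1-\widehat\beta+|\widehat\beta|/q=0$. Thus $\widehat\beta=p$, although $\beta=1$ already has zero loss.

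In this example a different radius would return $\beta=1$. The next theorem gives instances in which no radius helps.

**Theorem 4.** *Fix any norm on $\mathbb R^n$, $n\geqslant3$.*

*(i) Let $1\leqslant s<p\leqslant\infty$ and $1\leqslant K<p$. Let $\rho(U)$ be $\mathbb E[(1-U)_+^s]$, or $\mathbb E[(U-c)_+^s]$ with $c\in\mathbb R$. There are an empirical distribution $F_0$, a parallelogram $\mathcal D$ not containing the origin, and $\beta^*\in\mathcal D$ such that*

$$\widehat\beta\in\bigcup_{\varepsilon\geqslant0}\mathcal S(\varepsilon)\ \text{ and }\ J_0(\widehat\beta)\leqslant J_0(\beta^*)\quad\Longrightarrow\quad\|\widehat\beta\|_*>K\|\beta^*\|_*. \tag{9}$$

*(ii) For every $p\in[1,\infty]$ and $1\leqslant K<\infty$, there are a measure $\rho$ satisfying Assumption 1 and such a triple $(F_0,\mathcal D,\beta^*)$ for which (9) holds.*

For the measures in (i) with $p=s$, we have $J_\varepsilon^{1/s}=J_0^{1/s}+\varepsilon\|\cdot\|_*$. This is Theorem 6 of Wu et al. (2022) for $s>1$, and is due to Shafieezadeh-Abadeh et al. (2019) for $s=1$. A DRO solution then minimizes the nominal risk among decisions of no larger norm. The optimal factor for these measures is consequently as follows.

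| Order of the ball | $p=s$ | $s<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Optimal factor | $1$ | $p$ | none is finite |

Part (ii) shows that Assumption 2 cannot be dropped, even for $p=1$.

### 4.3 Calibrated radii

Let $F_0=\widehat F_N$, and suppose that $F^*$ has a finite $p$th moment. Denote by $\widehat F_{N,\theta}$ and $F^*_\theta$ the distributions of $\theta^\top\mathbf Z$ under $\widehat F_N$ and $F^*$. The max-sliced distance is

$$\overline W_k=\sup_{\|\theta\|_*\leqslant1}W_k(\widehat F_{N,\theta},F^*_\theta).$$

**Corollary 1.** *Under the assumptions of Proposition 1, suppose that $\rho$ is $M$-Lipschitz with respect to the $L^k$ norm for some $k\in[1,p]$. Every $B$-calibrated solution satisfies*

$$\rho^{F^*}(\widehat\beta^\top\mathbf Z)\leqslant\inf_{\beta\in\mathcal D,\ \|\beta\|_*\leqslant B}\rho^{F^*}(\beta^\top\mathbf Z)+(p+1)MB\,\overline W_k.$$

**Proof.** For every $\beta$, we have $|\rho^{F^*}(\beta^\top\mathbf Z)-J_0(\beta)|\leqslant M\|\beta\|_*\overline W_k$. Apply this to $\widehat\beta$ and to a competitor, and use Proposition 1. □

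The order of the ball enters only through the factor $p+1$. For distributions on a Euclidean unit ball, Theorem 1.1 of Boedihardjo (2024) gives $\mathbb E[\overline W_1]\leqslant C/\sqrt N$ with an absolute constant $C$. Changing one observation changes $\overline W_1$ by at most $2/N$. The bounded differences inequality then gives

$$\overline W_1\leqslant\frac{C+\sqrt{2\log(1/\eta)}}{\sqrt N}$$

with probability at least $1-\eta$. In the setting of Section 3, a $2$-calibrated solution thus has excess risk $O(p/\sqrt N)$ in every dimension. For each fixed $p\in(2,\infty)$, this is polynomially smaller than the worst-case excess risk of any fixed radius.

## 5 Conclusion

For convex decision sets and measures of risk satisfying Assumptions 1 and 2, type-$p$ Wasserstein DRO with finite $p$ achieves the trade-off between nominal risk and norm of regularization, up to the sharp factor $p$ in the norm. The penalty coefficient that corresponds to a given radius depends on the data, however. For the high-dimensional support vector machine with $2<p<\infty$, this dependence limits fixed radii to the rate $N^{-p/(3p-2)}$, and calibrating the norm of the solution removes the loss in the exponent. We have not determined the optimal dependence on $p$ of the excess risk under a data-dependent radius.

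## A Proofs of Section 3

**Proof of Lemma 1.** Realize $\mathbf Z_0$ as $z_\iota$, with $\iota$ uniform on $\{1,\dots,N\}$. For an integrable $X$, we have $\mathbb E[X_+]=\sup_E\mathbb E[X\mathbb 1_E]$, where $E$ ranges over events. By Hölder's inequality, the supremum of $\mathbb E[-V\mathbb 1_E]$ over $\|V\|_{L^p}\leqslant r$ is $r\,\mathbb P(E)^{1/q}$. The numbers $a_i=\mathbb P(E\mid\iota=i)$ range over $[0,1]^N$. Thus (4) gives $J_\varepsilon=\max_a\Phi(\cdot,a)$.

If $\varepsilon>0$, taking every $a_i$ equal to $t$ gives

$$J_\varepsilon(\beta)\geqslant t+(\varepsilon t^{1/q}-t)\|\beta\|.$$

Since $q>1$, a small $t>0$ shows that $J_\varepsilon$ is positive and coercive. If $\varepsilon=0$, the problem is a linear program bounded below. In both cases $\mathcal S(\varepsilon)$ is nonempty.

The function $\Phi$ is continuous, convex in $\beta$ and concave in $a$. Moreover, $\inf_\beta\Phi(\beta,a)$ equals $\bar a$ if (5) holds and $-\infty$ otherwise. By the minimax theorem of Sion (1958), the maximizer $a$ in the statement satisfies $\bar a=J_\varepsilon(\widehat\beta)$. Since $\Phi(\widehat\beta,a)\geqslant\bar a$, it also maximizes $\Phi(\widehat\beta,\cdot)$. Finally, $\Phi(\widehat\beta,\cdot)$ is strictly increasing in $a_i$ when $\widehat\beta^\top z_i<1$. □

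**Proof of Lemma 2.** We chain in the maximum norm, as in Srebro et al. (2010), and use an offset term, as in Liang et al. (2015). The construction of covers by perceptron steps is due to Zhang (2002). First fix $\gamma\in[1/N,1]$.

*Symmetrization.* Let

$$T^*=N\sup_{\|\theta\|\leqslant1}\Big\{\mathbb E^{F^*}[(\theta^\top\mathbf Z)_+]-\mathbb E^{\widehat F_N}[(\theta^\top\mathbf Z+\gamma)_+]\Big\}.$$

Draw an independent second sample $z_{N+1},\dots,z_{2N}$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and put $\xi_{N+i}=-\xi_i$. With $u_i=\theta^\top z_i$, define

$$T=\sup_{\|\theta\|\leqslant1}\Big\{\sum_{i:\xi_i=1}(u_i)_+-\sum_{i:\xi_i=-1}(u_i+\gamma)_+\Big\}.$$

Jensen's inequality and the exchangeability of $z_i$ and $z_{N+i}$ give $\mathbb E[e^{bT^*}]\leqslant\mathbb E[e^{bT}]$ for all $b>0$. We now condition on the $2N$ points.

*Covers.* Put $\gamma_j=2^j\gamma/4$, and let $k$ be the least index with $\gamma_k\geqslant1$. Then $k=O(\log N)$. Fix $j$ and $\theta$, and start from $v=0$. As long as $|(\theta-v)^\top z_i|>\gamma_j$ for some $i$, add $\gamma_j\,\mathrm{sign}((\theta-v)^\top z_i)z_i$ to $v$. Each step lowers $\|\theta-v\|^2$ by more than $\gamma_j^2$, so there are at most $\gamma_j^{-2}$ steps.

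The resulting vector $u^j=(v^\top z_i)_{i\leqslant2N}$ satisfies $|u-u^j|_\infty\leqslant\gamma_j$, where $|\cdot|_\infty$ is the maximum norm. It belongs to a set of at most $(4N+1)^{1/\gamma_j^2}$ vectors that depends on neither $\theta$ nor $\xi$. Also $u^k=0$.

*Chaining.* Let $S=\{i:u_i^0+\gamma_0>0\}$. With operations taken coordinatewise, define

$$f^0=(u^0+2\gamma_0)\mathbb 1_S,\qquad f^j=(u^j-\gamma_j)_+\quad(1\leqslant j\leqslant k).$$

Then $u_+\leqslant f^0-\gamma_0\mathbb 1_S$ and $(u+\gamma)_+\geqslant f^0+\gamma_0\mathbb 1_S$. The expression inside the supremum defining $T$ is therefore at most $\xi^\top f^0-\gamma_0|S|$.

Every $f^j$ vanishes outside $S$, because $f^j\leqslant u_+$ for $j\geqslant1$. Furthermore, $|f^j-u_+|_\infty\leqslant3\gamma_j$ and $f^k=0$. The increments $d^j=f^j-f^{j+1}$, $0\leqslant j<k$, thus sum to $f^0$ and satisfy $\|d^j\|^2\leqslant81\gamma_j^2|S|$. Each $d^j$ takes at most $M_j=(4N+1)^{2/\gamma_j^2}$ values. With $b_j=\gamma_0/(81k\gamma_j^2)$, we obtain

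$$T\leqslant\sum_{j<k}T_j,\qquad T_j=\max_{d^j}\{\xi^\top d^j-b_j\|d^j\|^2\}.$$

For a fixed vector $d$,

$$\mathbb E[e^{b_j\xi^\top d}]=\prod_{i\leqslant N}\cosh\big(b_j(d_i-d_{N+i})\big)\leqslant e^{b_j^2\|d\|^2}.$$

Hence $\mathbb E[e^{b_jT_j}]\leqslant M_j$. Define $b$ by $1/b=\sum_{j<k}1/b_j$. Hölder's inequality gives $\mathbb E[e^{bT}]\leqslant\prod_jM_j^{b/b_j}$, a bound that does not depend on the points. Note that $\sum_{j<k}\gamma_j^2\leqslant4/3$. By Markov's inequality, with probability at least $1-e^{-y}$,

$$T^*\leqslant\sum_{j<k}\frac{\log M_j+y}{b_j}\leqslant\frac{324k}{\gamma}\Big(2k\log(4N+1)+\frac43y\Big).$$

*Uniformity in $\gamma$.* Take $y=\log(N/\eta)$ and a union bound over the at most $N$ powers of two in $[1/N,1]$. For any $\gamma\in[2/N,2]$, rounding down to this grid costs a factor of at most two. For $\gamma<2/N$ or $\gamma>2$, the right-hand side of the claimed inequality is at least one, while the left-hand side is at most one. □

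**Proof of Theorem 2.** Take $C=(1+4C_0)^3$. Since $\nu\in[1/3,1/2]$ and $\Lambda\leqslant N$,

$$\varepsilon\geqslant(1+4C_0)\sqrt{\Lambda/N}. \tag{10}$$

Apply Lemma 2 to the vector $(1,-\mathbf Z)/\sqrt2$, with $\theta=(1,\beta)/\sqrt{1+\|\beta\|^2}$ and $\gamma=\sigma/\sqrt{2(1+\|\beta\|^2)}$. With probability at least $1-\eta$,

$$L(\beta)\leqslant\mathbb E^{\widehat F_N}[(1+\sigma-\beta^\top\mathbf Z)_+]+\frac{2C_0\Lambda(1+\|\beta\|^2)}{\sigma N}\qquad\text{for all }\beta\text{ and all }\sigma>0. \tag{11}$$

We show that on this event every $\widehat\beta\in\mathcal S(\varepsilon)$ satisfies

$$L(\widehat\beta)\leqslant J_\varepsilon(\widehat\beta)+\varepsilon. \tag{12}$$

Put $R=\|\widehat\beta\|$. If $R\leqslant1$, use (11) with $\sigma=\sqrt{\Lambda/N}$, followed by (10) and $J_0\leqslant J_\varepsilon$.

Suppose that $R>1$, and take $a$ from Lemma 1. The proof of that lemma shows that $\bar a=J_\varepsilon(\widehat\beta)>0$. Set $\sigma=\varepsilon R\,\bar a^{-1/p}/q$. The partial derivative of $\Phi(\widehat\beta,\cdot)$ with respect to $a_i$ is $(1+\sigma-\widehat\beta^\top z_i)/N$. Optimality of $a$ over the cube gives

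$$a_i(1+\sigma-\widehat\beta^\top z_i)=(1+\sigma-\widehat\beta^\top z_i)_+.$$

Averaging over $i$ and using $\varepsilon R\,\bar a^{1/q}=q\sigma\bar a$, we find

$$\mathbb E^{\widehat F_N}[(1+\sigma-\widehat\beta^\top\mathbf Z)_+]=J_\varepsilon(\widehat\beta)-(q-1)\sigma\bar a.$$

The left-hand side is nonnegative, so $(q-1)\sigma\leqslant1$. Substitute this identity into (11), and use $1+R^2\leqslant2R^2$, $R=q\sigma\bar a^{1/p}/\varepsilon$ and $q^2/(q-1)=pq$. This gives

$$L(\widehat\beta)\leqslant J_\varepsilon(\widehat\beta)+(q-1)\sigma\Big[\frac{4C_0pq\Lambda}{N\varepsilon^2}\,\bar a^{2/p}-\bar a\Big].$$

If $p\leqslant2$, the bracket is at most $\bar a^{2/p}-\bar a\leqslant0$. If $p>2$, it is at most $\varepsilon^{1-2/p}\bar a^{2/p}-\bar a\leqslant\varepsilon$. This proves (12).

Let $\beta^*$ minimize $L$, with $\|\beta^*\|\leqslant2$. Its loss takes values in $[0,3]$. By Hoeffding's inequality and (10), $J_0(\beta^*)\leqslant L(\beta^*)+\varepsilon$ with probability at least $1-\eta$. On the intersection of the two events,

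$$L(\widehat\beta)\leqslant J_\varepsilon(\beta^*)+\varepsilon\leqslant J_0(\beta^*)+3\varepsilon\leqslant L(\beta^*)+4\varepsilon.\qquad\square$$

## B Proofs of Section 4

### B.1 Proof of Proposition 1

The two inequalities follow from (7) if $\|\widehat\beta\|_*=pB$, and from optimality if $\varepsilon=0$. It remains to prove existence.

Let $\mathcal D'=\{\beta\in\mathcal D:\|\beta\|_*\leqslant2pB\}$, and let $\mathcal S'(\varepsilon)$ be the set of minimizers of $J_\varepsilon$ over $\mathcal D'$. The function $g$ in the proof of Theorem 3 is finite and convex, hence continuous. Thus $\mathcal S'(\varepsilon)$ is nonempty, compact and convex, and $\mathcal S'$ has a closed graph. A point of $\mathcal S'(\varepsilon)$ with norm at most $pB$ is a local minimizer over $\mathcal D$, so it belongs to $\mathcal S(\varepsilon)$ by convexity.

Let $E_-$ and $E_+$ be the sets of radii for which $\mathcal S'(\varepsilon)$ contains a point of norm at most $pB$ and at least $pB$, respectively. They are closed and cover $[0,\infty)$. If $0\in E_-$, we are done. Assume therefore that $0\in E_+$.

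We check that $E_-$ is nonempty. Choose $\beta_0\in\mathcal D$ with $\|\beta_0\|_*<pB$, and take $\varepsilon$ so large that

$$\varepsilon(pB-\|\beta_0\|_*)\geqslant\sup_{\beta\in\mathcal D'}\|(\beta-\beta_0)^\top\mathbf Z_0\|_{L^p}.$$

Let $\beta\in\mathcal D'$ have norm at least $pB$. The $L^p$ ball of radius $\varepsilon\|\beta\|_*$ around $\beta^\top\mathbf Z_0$ contains the ball of radius $\varepsilon\|\beta_0\|_*$ around $\beta_0^\top\mathbf Z_0$. Hence $J_\varepsilon(\beta)\geqslant J_\varepsilon(\beta_0)$, which implies $\varepsilon\in E_-$.

Since $[0,\infty)$ is connected, some radius lies in $E_-\cap E_+$. At that radius, the convex set $\mathcal S'(\varepsilon)$ contains a point of norm exactly $pB$. □

### B.2 Proof of Theorem 4

We first analyze a problem in two variables, and then realize it as a limit of instances of (1).

*Step 1: the worst case at a point mass.* For $1\leqslant s<p\leqslant\infty$, $u\in\mathbb R$ and $r\geqslant0$, let

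$$\psi(u,r)=\sup_{\|V\|_{L^p}\leqslant r}\mathbb E[(u+V)_+^s].$$

By Minkowski's inequality, $\psi^{1/s}$ is $1$-Lipschitz in each argument, and

$$(u+r)_+^s\leqslant\psi(u,r)\leqslant(u_++r)^s. \tag{13}$$

For $p=\infty$, we have $\psi(u,r)=(u+r)_+^s$. For $p<\infty$,

$$\psi(u,r)=\begin{cases}(u+r)_+^s,&(p-s)r+pu\geqslant0,\\[2pt] s^s(p-s)^{p-s}p^{-p}\;r^p(-u)^{s-p},&\text{otherwise.}\end{cases} \tag{14}$$

To verify (14), note that $\psi(u,r)$ is the value at $r^p$ of the least concave majorant of $y\mapsto(u+y^{1/p})_+^s$ on $[0,\infty)$. Write $v=y^{1/p}$. Where $u+v>0$, the derivative in $y$ is $(s/p)(u+v)^{s-1}v^{1-p}$. It is nonincreasing wherever $(p-s)v+(p-1)u\geqslant0$. For $u\geqslant0$, the function is therefore concave. For $u<0$, the ratio $(u+v)_+^s/v^p$ is largest at $v_0=-pu/(p-s)$, and the function is concave beyond $v_0^p$. The majorant then consists of the tangent line from the origin up to $v_0^p$, followed by the function itself. This is (14).

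*Step 2: the limiting problem.* Choose $K'\in(K,p)$, and then positive numbers $\gamma,A,b$ such that

$$1<A<s\gamma,\qquad s\gamma K'<p,\qquad bK'<A-1.$$

On $Q=[0,1]\times[0,K']$, define

$$H_\varepsilon(x,t)=\psi\big(1-\gamma t,\ \varepsilon(x+t)\big)-Ax-bt.$$

We claim that, for every $\varepsilon\geqslant0$, every minimizer of $H_\varepsilon$ over $Q$ has $x=0$ or $t=K'$.

Suppose that $\varepsilon\leqslant\gamma$, and fix $x$. In the first case of (14), or if $p=\infty$, the $\psi$-term equals $(1+\varepsilon x-(\gamma-\varepsilon)t)_+^s$, which is nonincreasing in $t$. In the second case, $\gamma t>1$, and the $\psi$-term is a nonnegative constant times $(x+t)^p(\gamma t-1)^{s-p}$. The logarithmic derivative of this expression in $t$ is

$$\frac p{x+t}-\frac{(p-s)\gamma}{\gamma t-1}\leqslant\frac{s\gamma t-p}{t(\gamma t-1)}<0.$$

The two cases divide $[0,K']$ into at most two intervals, and $\psi$ is continuous. Thus $H_\varepsilon$ is strictly decreasing in $t$, and a minimizer has $t=K'$.

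Suppose that $\varepsilon>\gamma$. For finite $p$,

$$(p-s)\varepsilon(x+t)+p(1-\gamma t)\geqslant p-s\gamma t>0,$$

so the first case of (14) applies throughout $Q$. For all $p$, the $\psi$-term is therefore $(1+\varepsilon x+(\varepsilon-\gamma)t)^s$. It follows that $\partial H_\varepsilon/\partial x\geqslant s\varepsilon-A>0$, and a minimizer has $x=0$. This proves the claim.

We also record that

$$H_0(0,t)\geqslant-bK'>1-A=H_0(1,0)\qquad\text{for }0\leqslant t\leqslant K'. \tag{15}$$

*Step 3: the instances for part (i).* Choose linearly independent vectors $v_1,v_2,v_3$ of unit dual norm. For $N\geqslant2$, put

$$\beta_N(x,t)=(x+t)v_1+\frac{xv_2+v_3}{N},\qquad\mathcal D=\beta_N(Q),\qquad\beta^*=\beta_N(1,0).$$

The set $\mathcal D$ is a parallelogram not containing the origin, and $\|\beta_N(x,t)\|_*$ differs from $x+t$ by at most $2/N$.

Call $1-\beta^\top z$, or $\beta^\top z-c$, the *outcome* of an observation $z$, according to which measure is used. By linear independence, every affine function of $(x,t)$ is the outcome at $\beta_N(x,t)$ of some observation.

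Since $s<p$, there is $\alpha>1/s$ with $\alpha(s-1)<1-1/p$. Put $\mu=1/N$ and $h=N^\alpha$. Then

$$\mu h^s\to\infty,\qquad\mu^{1-1/p}h^{s-1}\to0,\qquad\mu^{1-s/p}\to0. \tag{16}$$

Let $F_0$ be the empirical distribution of $N-1$ observations with outcome $1-\gamma t$ and one observation with outcome

$$h'=h\Big(1-\frac{Ax+bt}{s\mu h^s}\Big).$$

This last observation contributes a nearly linear term to the nominal risk and almost nothing to the cost of robustness. Precisely, with $r=\varepsilon\|\beta_N(x,t)\|_*$ and $c_N=\mu h^s$, we claim that

$$J_\varepsilon(\beta_N(x,t))=c_N+\psi(1-\gamma t,r)-Ax-bt+o(1)(1+r^s), \tag{17}$$

uniformly over $(x,t)\in Q$ and $\varepsilon\geqslant0$, as $N\to\infty$.

By (16), we have $0<h'\leqslant h$ for large $N$. Taylor's formula gives

$$\mu(h')^s=c_N-Ax-bt+O(1/c_N).$$

Spending the whole transport budget on the first $N-1$ observations gives the lower bound

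$$J_\varepsilon(\beta_N(x,t))\geqslant(1-\mu)\,\psi\big(1-\gamma t,(1-\mu)^{-1/p}r\big)+\mu(h')^s.$$

Granting the whole budget to each of the two groups separately gives an upper bound, in which $\mu(h')^s$ is replaced by $\mu(h'+\mu^{-1/p}r)^s$. By the mean value theorem and (16), the two bounds differ by

$$O\big(\mu^{1-1/p}h^{s-1}r+\mu^{1-s/p}r^s\big)=o(1)(1+r^s).$$

By (13) and the Lipschitz property of $\psi^{1/s}$, their common first term equals $\psi(1-\gamma t,r)+o(1)(1+r^s)$. This proves (17).

*Step 4: passage to the limit.* Suppose that (9) fails for infinitely many $N$. For each such $N$, choose a radius $\varepsilon_N$ and a solution $\beta_N(x_N,t_N)$ that violate it. Along a subsequence, $(x_N,t_N)\to(x,t)\in Q$ and $\varepsilon_N\to\varepsilon\in[0,\infty]$.

The bound on the norm gives $x+t\leqslant K$, so $t<K'$. The bound on the nominal risk, together with (17) at radius zero, gives $H_0(x,t)\leqslant H_0(1,0)$. Hence $x>0$ by (15).

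If $\varepsilon<\infty$, then (17) shows that $J_{\varepsilon_N}\circ\beta_N-c_N$ converges uniformly on $Q$ to $H_\varepsilon$. Thus $(x,t)$ minimizes $H_\varepsilon$, contradicting Step 2.

If $\varepsilon=\infty$, then (13) and (17) give

$$\frac{J_{\varepsilon_N}(\beta_N(x_N,t_N))-c_N}{\varepsilon_N^s}\to(x+t)^s>0,\qquad\frac{J_{\varepsilon_N}(\beta_N(0,0))-c_N}{\varepsilon_N^s}\to0.$$

This contradicts the optimality of $\beta_N(x_N,t_N)$. Therefore (9) holds for all sufficiently large $N$, which proves (i).

*Step 5: part (ii).* Whatever the order of the ball, take the limiting problem of Step 2 that corresponds to $s=1$ and order $\infty$. Then $\psi(u,r)=(u+r)_+$, and $K$ may be any finite number. Keep $\beta_N$, $\mathcal D$ and $\beta^*$ from Step 3, and define

$$\rho(U)=(\mathbb E[U])_++\frac1N\mathbb E\big[|U-\mathbb E[U]|\big].$$

This measure satisfies Assumption 1. Let $F_0$ be uniform on two observations $z_\pm$ satisfying

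$$\beta_N(x,t)^\top z_\pm=1-\gamma t\pm N(A+bK'-Ax-bt).$$

A perturbation with $L^p$ norm at most $r$ raises the mean by at most $r$, and raises the second term of $\rho$ by at most $2r/N$. The constant perturbation $V=r$ raises the mean by exactly $r$ and leaves the second term unchanged. Hence

$$J_\varepsilon(\beta_N(x,t))=A+bK'+(1-\gamma t+r)_+-Ax-bt+O(r/N).$$

This is (17) with $c_N=A+bK'$. Step 4 applies without change and yields (9) for all sufficiently large $N$. □
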